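\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theo}{Theorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expec}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fstar}{\hat{f}^{*}}

\begin{document}

\title{A Short Proof of the Consistency of Bagged Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bourel and Cugliari showed that bagged histograms, frequency polygons and kernel estimators are pointwise consistent in mean square. We prove their theorem in two short steps that serve for all three estimators, assuming only that the density is continuous at the point considered. The proof pools the bootstrap draws and uses the fact that two of them select the same observation with probability $1/n$. A separate argument extends the result to bandwidths recomputed on each bootstrap sample.\\
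\textbf{keywords}: density estimation, bagging, histogram, frequency polygon, kernel density estimator, mean square consistency.
\end{abstract}

\section{Introduction}\label{sec:intro}

The histogram, the frequency polygon and the kernel estimator are the standard tools for estimating a density $f$ on the line \cite{scott}. Each of them can be bagged in the sense of Breiman \cite{breiman}, that is, computed on $B$ bootstrap samples and averaged. Bourel and Ghattas \cite{BG} tested this construction on histograms. Bourel and Cugliari \cite{BC} applied it to all three estimators, named the results BagHist, BagFP and BagKDE, and showed that their mean squared errors at a point tend to zero when the bandwidth satisfies $h\to0$ and $nh\to\infty$.

The proof in \cite{BC} conditions on the sample and treats a bias and two variance terms for each estimator, nine cases in all. It uses binomial and multinomial moments, together with the known asymptotics of the estimators before bagging. Mihelich, Dognin, Shu and Blot \cite{MDSB} later stated the underlying variance decomposition for an arbitrary bagged estimator. To deduce consistency from it one must still evaluate the bootstrap variance and appeal to the theory of each base estimator.

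In this note the three cases are handled together and nothing is quoted. The bagged estimator is a single average, over $nB$ draws, of a weight function peaked at the point of estimation. The shape of the weight gives the bias, and the probability that two draws coincide gives the variance. There is no variance decomposition, no moment of a bin count and no Taylor expansion.

The ingredients are classical. Writing different density estimators as averages of a weight is the delta sequence approach of Watson and Leadbetter \cite{WL} and Walter and Blum \cite{WB}. Splitting the bias into a near and a far part is Bochner's argument, as used by Parzen \cite{parzen}. It is well known that bagging brings no gain for a linear statistic (see \cite{BS,FH}), and our formula \eqref{eq:var} is the familiar variance of a bootstrap mean, which can also be derived from \cite{MDSB}. The contribution here is their combination into one short, self-contained proof.

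Section \ref{sec:art} puts the three estimators in a common form. Section \ref{sec:main} proves the theorem of \cite{BC}, with a non-random bandwidth as in their proof. Their algorithm also lets the bandwidth be recomputed on each bootstrap sample. Their proof does not address this case, and we treat it in Section \ref{sec:random}. Section \ref{sec:discussion} concludes.

\section{Three density estimators}\label{sec:art}

Let $\mathcal{L}=\{x_1,\dots,x_n\}$ consist of independent real random variables with density $f$, and fix $x\in\mathbb{R}$. With bandwidth $h>0$, each estimator has the form
\[
\hat f_n(x)=\frac1n\sum_{i=1}^n w_h(x_i)
\]
for a weight $w_h$, whose dependence on $x$ is left implicit.

\begin{itemize}
\item \emph{Histogram}. Among the bins $[jh,(j+1)h)$, $j\in\mathbb{Z}$, let $J$ be the one containing $x$. Then $w_h=\one_J/h$.

\item \emph{Frequency polygon}. The histogram is interpolated linearly between the midpoints of the bins. Let $J'$ be the neighbour of $J$ closest to $x$, and let $\lambda h$ be the distance from $x$ to the midpoint of $J$, so that $\lambda\le1/2$. Then $w_h=\bigl((1-\lambda)\one_J+\lambda\one_{J'}\bigr)/h$.

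\item \emph{Kernel density estimator}. As in \cite{BC}, let $K$ be a bounded, symmetric and unimodal probability density. Then $w_h(y)=K\bigl((x-y)/h\bigr)/h$.
\end{itemize}

Only the following properties will be used.
\begin{enumerate}
\item[(W1)] $w_h$ is a probability density, nondecreasing on $(-\infty,x]$ and nonincreasing on $[x,\infty)$.
\item[(W2)] $w_h\le C/h$ for a constant $C$.
\item[(W3)] For every $\delta>0$, the mass $\tau_h(\delta)=\int_{|y-x|>\delta}w_h(y)\,dy$ tends to $0$ as $h\to0$.
\end{enumerate}
Property (W1) is read off the formulas. For the histogram and the polygon, $C=1$ and $\tau_h(\delta)=0$ as soon as $2h\le\delta$. For the kernel estimator, $C=K(0)$ and $\tau_h(\delta)=\int_{|u|>\delta/h}K(u)\,du$.

\section{Bagging of the estimators}\label{sec:bag}

Figure \ref{fig:algo} recalls the procedure. It produces BagHist, BagFP or BagKDE according to the choice of weight. The number $B\ge1$ of bootstrap samples may be fixed or may depend on $n$ in any way. Expectations are taken over both the sample and the resampling.

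\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
For $b=1,\dots,B$:
\begin{enumerate}
\item draw $n$ indices uniformly from $\{1,\dots,n\}$, independently of each other, of the earlier draws and of $\mathcal{L}$, and call $\mathcal{L}^*_b$ the corresponding list of observations;
\item compute the base estimator $\fstar_b$ from $\mathcal{L}^*_b$.
\end{enumerate}
\textbf{Output:} $\fstar(x)=\frac1B\sum_{b=1}^B\fstar_b(x)$.
\end{minipage}}
\caption{The bagged estimator.}\label{fig:algo}
\end{figure}

\subsection{$L^2$ consistency}\label{sec:main}

The next statement is Theorem 1 of \cite{BC}. The argument given there takes $f$ locally Lipschitz for the histogram and twice differentiable for the other two estimators. Continuity at $x$ is weaker than either condition.

\begin{theo}\label{teo}
Suppose that $f$ is continuous at $x$, and that the bandwidths $h=h_n$ satisfy $h\to0$ and $nh\to\infty$ as $n\to\infty$. Then, for BagHist, BagFP and BagKDE,
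\[
\Expec\bigl[(\fstar(x)-f(x))^2\bigr]\to0 .
\]
\end{theo}

\begin{proof}
Let $I_1,\dots,I_N$ be all the $N=nB$ indices drawn, so that
\[
\fstar(x)=\frac1N\sum_{k=1}^N w_h(x_{I_k}).
\]
\begin{enumerate}
\item[(1)] \emph{Expectation.} Each $x_{I_k}$ has density $f$, so $\fstar(x)$ has mean $m_h=\int w_hf$. By the monotonicity in (W1),
\begin{equation}\label{eq:tail}
\delta\, w_h(y)\le\tau_h(\delta)\qquad\text{whenever }|y-x|>2\delta .
\end{equation}
Splitting $m_h-f(x)=\int w_h(y)\bigl(f(y)-f(x)\bigr)\,dy$ at $|y-x|=2\delta$ therefore gives
\begin{equation}\label{eq:bias}
|m_h-f(x)|\le\sup_{|y-x|\le2\delta}|f(y)-f(x)|+\Bigl(\frac1\delta+f(x)\Bigr)\tau_h(\delta).
\end{equation}
Letting $h\to0$ and then $\delta\to0$, we get $m_h\to f(x)$.

\item[(2)] \emph{Variance.} The variables $w_h(x_i)$ are independent, with a common variance $\sigma^2\le\int w_h^2f\le Cm_h/h$. As the indices are independent of the sample, the covariance of $w_h(x_{I_k})$ and $w_h(x_{I_l})$ is $\sigma^2\,\Prob(I_k=I_l)$. This probability is $1$ for $k=l$ and $1/n$ otherwise. Hence
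\begin{equation}\label{eq:var}
\Var\bigl(\fstar(x)\bigr)=\frac{\sigma^2}{N^2}\Bigl(N+\frac{N(N-1)}{n}\Bigr)\le\frac{2\sigma^2}{n},
\end{equation}
which is at most $2Cm_h/(nh)\to0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Bandwidths recomputed on each bootstrap sample}\label{sec:random}

The proof of Theorem \ref{teo} is complete, and what follows is an extension. Suppose now that $\fstar_b$ uses a bandwidth $H_b$, obtained by applying the same measurable rule to $(\mathcal{L},\mathcal{L}^*_b)$ for every $b$.

For estimators without bagging, consistency under data-driven bandwidths has been studied by Devroye and Penrod \cite{DP} and by Einmahl and Mason \cite{EM}, among others. Here the ties in a bootstrap sample must be allowed for, and the convergence must hold in mean square. We combine \eqref{eq:var} with the standard device of bracketing a monotone function along a geometric grid.

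\begin{theo}\label{teo2}
Suppose that $f$ is continuous at $x$, that $H_1\to0$ in probability, and that $H_1\ge a_n$ for a non-random sequence with $na_n\to\infty$. Then the conclusion of Theorem \ref{teo} holds for BagHist, BagFP and BagKDE.
\end{theo}

\begin{proof}
The variables $\fstar_b(x)$ have the same distribution, so by convexity of the square we may take $B=1$. Write $H=H_1$ and $a=a_n$. Let $P$ be the law of $x_1$, let $P^*$ be the empirical measure of $\mathcal{L}^*_1$, and put $D=P^*-P$. Choose $\delta>0$ and $M<\infty$ such that $f\le M$ on $U=[x-2\delta,x+2\delta]$. Then
\[
\fstar(x)-f(x)=\bigl(m_H-f(x)\bigr)+\int_{U^c}w_H\,dD+\int_Uw_H\,dD .
\]
\begin{enumerate}
\item[(1)] \emph{The first two terms.} By \eqref{eq:tail}, the second term is at most $\tau_H(\delta)/\delta$ in absolute value. The functions $h\mapsto m_h-f(x)$ and $h\mapsto\tau_h(\delta)$ tend to $0$ as $h\to0$. They are also bounded, by \eqref{eq:bias} and $\tau_h\le1$. Since $H\to0$ in probability, both terms tend to $0$ in $L^2$.

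\item[(2)] \emph{The third term.} We treat $[x,x+2\delta]$; the left half of $U$ is handled by reflection. Fix $\varepsilon>0$ and, for $k\ge0$, set
\[
r_k=a(1+\varepsilon)^k,\qquad y_k=x+r_k-a,\qquad G_k=[y_k,y_{k+1})\cap U,\qquad v_k=w_H(y_k).
\]
The cells $G_k$ are non-random, they partition $[x,x+2\delta]$, and $P(G_k)\le M\varepsilon r_k$. On $G_k$ we have $v_{k+1}\le w_H\le v_k$, so
\begin{equation}\label{eq:cell}
\Bigl|\int_{G_k}w_H\,dD\Bigr|\le v_k\,|D(G_k)|+(v_k-v_{k+1})\,M\varepsilon r_k .
\end{equation}
Summation by parts gives, for every $j\ge0$,
\[
v_jr_j+\sum_{k=0}^{j-1}(v_k-v_{k+1})r_k=v_0a+\sum_{k=1}^jv_k(y_k-y_{k-1})\le C+1,
\]
because $v_0\le C/H\le C/a$ and the last sum is a lower Riemann sum of $w_H$. All terms on the left are nonnegative. Thus $v_k\le(C+1)/r_k$ and $\sum_k(v_k-v_{k+1})r_k\le C+1$, and summing \eqref{eq:cell} yields a bound that does not involve $H$:
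\begin{equation}\label{eq:free}
\Bigl|\int_{[x,x+2\delta]}w_H\,dD\Bigr|\le(C+1)\Bigl(\sum_{k\ge0}\frac{|D(G_k)|}{r_k}+M\varepsilon\Bigr).
\end{equation}
The computation \eqref{eq:var} is valid with $\one_{G_k}$ in place of $w_h$, and gives $\Expec[D(G_k)^2]\le2P(G_k)/n\le2M\varepsilon r_k/n$. By Minkowski's inequality, the series in \eqref{eq:free} has $L^2$ norm at most
\[
\sqrt{\frac{2M\varepsilon}{na}}\;\sum_{k\ge0}(1+\varepsilon)^{-k/2},
\]
which tends to $0$ as $n\to\infty$. Letting $\varepsilon\to0$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

The lower bound $a_n$ cannot be replaced by the condition that $nH_1\to\infty$ in probability. To see this, take $x=0$ and $f=K=\frac12\one_{[-1,1]}$, and let $x_1^*$ be the first element of $\mathcal{L}_1^*$. Put $H_1=|x_1^*|$ if $0<|x_1^*|<n^{-2}$, an event of probability $n^{-2}$, and $H_1=n^{-1/2}$ otherwise. Then $H_1\to0$ and $nH_1\to\infty$ in probability. On that event, however, $\fstar(0)\ge1/(2nB|x_1^*|)$, so the mean squared error is infinite for every $n$.

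\section{Conclusions}\label{sec:discussion}

The consistency of BagHist, BagFP and BagKDE follows from the two estimates \eqref{eq:bias} and \eqref{eq:var}. The equality in \eqref{eq:var} also measures the effect of bagging exactly. With a non-random bandwidth, the bias is that of the base estimator, and the variance $\sigma^2/n$ of the base estimator is multiplied by $1+(n-1)/(nB)$. Bagging then never lowers the mean squared error and at most doubles it, so any gain must come from letting the weight vary with the bootstrap sample or the data.

Theorem \ref{teo2} covers every bandwidth selector restricted to a range $[a_n,b_n]$ with $na_n\to\infty$ and $b_n\to0$, including cross validation over such a range. We make no claim about unrestricted cross validation on bootstrap samples.

\end{document}
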